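# A Short Proof of the Inverse Parametric Programming Theorem for Piecewise Affine Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hempel, Goulart and Lygeros proved that every continuous piecewise affine function from a convex polyhedron to $\mathbb{R}^n$ is a linear image of the unique solution to a convex parametric quadratic program with at most $2n$ variables. They also proved that $2nn_r$ constraints suffice if the function is defined over a regular subdivision of a polytope into $n_r$ regions. We derive both statements from one inequality for the distances to the regions. The resulting program has $n+1$ variables, has $(n+1)n_r$ constraints in the regular case, and can be given a linear or a strictly convex cost. Their companion theorem on differences of convex functions is obtained from a single identity.

## I. INTRODUCTION

In parametric optimization one solves a family of problems

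$$\min_z\ J(z,p)\quad\text{s.t.}\quad (z,p)\in\Gamma \tag{1}$$

and asks how the minimizer depends on the parameter $p$. For the strictly convex quadratic programs of linear model predictive control, the dependence is continuous and piecewise affine (PWA) [1]. The inverse question starts from a function $f$ with values in $\mathbb{R}^n$ and asks for a convex problem (1) that generates it.

Baes, Diehl and Necoara studied this question for continuous control laws [2]. Hempel, Goulart and Lygeros [3], [4] allowed a fixed linear map to be applied to the minimizer, and answered it for differences of convex functions (DC functions) [4, Thm. 1]. Their principal result [4, Thm. 2] concerns continuous PWA functions on a convex polyhedron. It states that the generating problem can be a parametric quadratic program (PQP) with at most $2n$ variables, and with at most $2nn_r$ constraints if $f$ is defined over a regular subdivision with $n_r$ regions.

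Two routes to this result are in use. The first, taken in [4], starts from the theorem that a continuous PWA function is a difference of convex PWA functions. That theorem has several proofs [3], [5], [6], [7]; see [8] for an overview. The constraint bound then needs a second decomposition, which [4] obtains by perturbing a height vector and controlling the signs of determinants. The second route, due to Nguyen et al. [9], [10], refines the partition until it admits a convex lifting and then takes the convex hull of the lifted graph of $f$. It needs only $n+1$ variables. Its constraints are facets of that hull, so a bound such as $2nn_r$ requires a separate argument.

In this paper, we write down one block of constraints per region and check that, on each region, its own block implies all the others. The same check proves both parts of the theorem, and regularity serves only to make the blocks affine. No decomposition theorem, refinement of the partition, or convex hull of the graph is needed. The only result quoted in the proof is that a projection of a polyhedron is a polyhedron.

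The ingredients have precedents. The closest is the work of Nouiehed, Pang and Razaviyayn [11, Prop. 11], who prove that certain piecewise smooth functions are DC by penalizing each piece with the Euclidean distance to its region. Our estimate (7) is the affine case of their idea, in a polyhedral norm. Summing all but one of a family of convex functions is a standard device of DC calculus, used for example in [7]. Adding a large multiple of a convex lifting, and centering a quadratic cost at an affine minorant, are ideas of [4, Lems. 3 and 4]. Our contribution is to reduce the complete theorem to inequality (6), which involves only the partition and is verified in a few lines.

*Notation:* We write $z^{[k]}$ for the $k$th entry of $z$, $\mathbf 1$ for a vector of ones, and $I$ for an identity matrix. Inequalities between vectors hold entrywise. Without a subscript, $\|\cdot\|$ is the maximum norm or the matrix norm it induces. A function is *polyhedral* if it is the maximum of finitely many affine functions. Finite sums of polyhedral functions are polyhedral.

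## II. GENERATING PROBLEMS FOR DC FUNCTIONS

We use the formulation of [4], with uniqueness made part of the requirement.

**Problem 1** (Extended inverse optimization). Let $\Omega\subseteq\mathbb{R}^m$ be convex and $f:\Omega\to\mathbb{R}^n$. Find a convex set $\Gamma\subseteq\mathbb{R}^{\hat n}\times\mathbb{R}^m$, a cost $J$ that is convex in $z$, and a matrix $T$ such that, for every $p\in\Omega$, problem (1) has a unique solution $\hat f(p)$ and $f(p)=T\hat f(p)$.

As observed in [12], a cost such as $\|z-f(p)\|_1$ generates any function at all. The result of [4, Thm. 1] is that $\hat n\le 2n$ suffices for DC functions, and its proof gives data that are jointly convex in $(z,p)$. We retain this property.

**Theorem 1** (Generating problem for DC functions). *Let $f=\gamma-\eta$, where all components of $\gamma,\eta:\Omega\to\mathbb{R}^n$ are convex. Then Problem 1 has a solution with $\hat n=n$, $T=I$ and $J$ jointly convex. It also has a solution with $\hat n=n+1$ and $J$ linear.*

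*Proof.* Take $\Gamma=\mathbb{R}^n\times\Omega$ and

$$J(z,p):=\sum_{k=1}^n\max\big\{z^{[k]}+2\eta^{[k]}(p),\ 2\gamma^{[k]}(p)-z^{[k]}\big\}=\|z-f(p)\|_1+\mathbf 1^\top\big(\gamma(p)+\eta(p)\big). \tag{2}$$

The first expression is jointly convex, and the second is minimized only at $z=f(p)$. For a linear cost, minimize $t$ subject to $J(z,p)\le t$ and $p\in\Omega$, and let $T$ discard $t$. $\square$

The convexity of $\|f\|_2+\mathbf 1^\top(\gamma+\eta)$, a close relative of (2), is noted in [11]. Theorem 1 is not used below.

## III. GENERATING QUADRATIC PROGRAMS FOR PWA FUNCTIONS

We now require the generating problem to be a PQP,

$$\min_z\ \tfrac12 z^\top Qz+p^\top Rz+s^\top z\quad\text{s.t.}\quad Fz+Gp\le h,\quad p\in\Omega, \tag{3}$$

with $Q=Q^\top\succeq0$. As in [4], only the rows of $Fz+Gp\le h$ are counted as constraints on $z$.

Let $\Omega\subseteq\mathbb{R}^m$ be a convex polyhedron, possibly unbounded. Suppose it is partitioned into closed convex polyhedra $\Omega_1,\dots,\Omega_{n_r}$ with non-empty, pairwise disjoint interiors. A continuous PWA function $f:\Omega\to\mathbb{R}^n$ over this partition satisfies

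$$f(p)=f_i(p):=L_ip+l_i\qquad\forall p\in\Omega_i. \tag{4}$$

The partition is a *regular subdivision* if the regions are the projections of the lower facets of a polytope $P\subset\mathbb{R}^{m+1}$ [4], [13]. In particular, they are then bounded. The facet over $\Omega_i$ is the intersection of $P$ with the graph of an affine function $a_i$, and $P$ lies on or above this graph. For $p\in\Omega_j$ the point $(p,a_j(p))$ belongs to $P$, so

$$a_j(p)-a_i(p)\ge0\quad\forall p\in\Omega_j,\qquad\text{with equality exactly when }p\in\Omega_i. \tag{5}$$

### A. An inequality for the partition

Let $d_i(p):=\min_{q\in\Omega_i}\|p-q\|$. The epigraph of $d_i$ is the projection onto $(p,t)$ of the polyhedron

$$\{(p,q,t)\mid q\in\Omega_i,\ -t\mathbf 1\le p-q\le t\mathbf 1\}.$$

A projection of a polyhedron is a polyhedron [14, Thm. 19.3], so the finite function $d_i$ is polyhedral.

**Lemma 1** (Offsets for a partition). *There are polyhedral functions $\varphi_1,\dots,\varphi_{n_r}$ such that, for all $i$ and $j$,*

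$$d_i(p)\le\varphi_j(p)-\varphi_i(p)\qquad\forall p\in\Omega_j. \tag{6}$$

*For a regular subdivision, they can be chosen affine.*

*Proof.* Take $\varphi_i:=\sum_{k\ne i}d_k$. Then $\varphi_j-\varphi_i=d_i-d_j$, and $d_j$ vanishes on $\Omega_j$.

For a regular subdivision, take $\varphi_i:=Ma_i$ instead. At a vertex of $\Omega_j$, by (5), either both sides of (6) vanish or $a_j-a_i$ is positive. There are finitely many regions and vertices, so for large $M$ the inequality holds at every vertex of every $\Omega_j$. Its left side is convex and its right side is affine, so it holds throughout $\Omega_j$. $\square$

### B. Construction of the generating problem

Since $n+1\le2n$, the following statement contains [4, Thm. 2]. As in [4, Lem. 4], the quadratic weights can be prescribed.

**Theorem 2** (Generating PQP for continuous PWA functions). *Let $f$ be as in (4), let $T:=[\,I\ \ {-\mathbf 1}\,]\in\mathbb{R}^{n\times(n+1)}$, and let $Q\succeq0$ be any diagonal matrix of order $n+1$. There is a PQP (3) with this $Q$ that has a unique solution $\hat f(p)$ for every $p\in\Omega$, and $f=T\hat f$. If the partition is a regular subdivision, then $(n+1)n_r$ constraints on $z$ suffice.*

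*Proof.* Let $K:=\max_{i,k}\|L_k-L_i\|$. Join $p\in\Omega$ to a nearest point of $\Omega_i$. This segment lies in $\Omega$ and splits into finitely many subsegments, each contained in one region. The function $f-f_i$ is $K$-Lipschitz on each subsegment and vanishes at the endpoint in $\Omega_i$. Hence

$$\|f(p)-f_i(p)\|\le Kd_i(p)\qquad\forall p\in\Omega. \tag{7}$$

With $\varphi_i$ from Lemma 1, impose the constraints

$$z\ \ge\ b_i(p):=\begin{bmatrix}f_i(p)\\0\end{bmatrix}+K\varphi_i(p)\mathbf 1,\qquad i=1,\dots,n_r. \tag{8}$$

They amount to $n+1$ linear inequalities for each affine piece of each $\varphi_i$. In the regular case this makes $(n+1)n_r$ in total.

Let $p\in\Omega_j$. By (7) and (6),

$$\|f_j(p)-f_i(p)\|\le K\big(\varphi_j(p)-\varphi_i(p)\big),$$

so $b_i(p)\le b_j(p)$ for every $i$. The feasible set is therefore $\{z\mid z\ge b_j(p)\}$. Any cost that is strictly increasing in each coordinate on this set has the unique minimizer $\hat f(p)=b_j(p)$. Since $T\mathbf 1=0$, we have $T\hat f(p)=f_j(p)=f(p)$.

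It remains to choose such a cost. Let $b$ be the affine map obtained from $b_1$ by replacing $\varphi_1$ with one of its affine pieces. Every feasible $z$ satisfies $z\ge b(p)$, so

$$J(z,p):=\mathbf 1^\top z+\tfrac12\big(z-b(p)\big)^\top Q\big(z-b(p)\big)$$

is strictly increasing in each coordinate on the feasible set. Dropping the terms that do not depend on $z$ puts it in the form (3). $\square$

The choice $Q=0$ gives a parametric linear program, and $Q=I$ gives a strictly convex PQP. The regions need not meet face to face for the first assertion. A decomposition of $f$ into convex PWA functions comes out as a by-product, because every component of $\hat f=\max_i b_i$ is polyhedral.

## IV. CONSEQUENCES FOR HYBRID SYSTEM MODELS

Consider a system $x^+=f(p)$ with $n$ states, where $p=(x,u)$ and $f$ is as in (4). When $Q\succ0$, the optimality conditions of a generating PQP yield a linear complementarity (LC) model with one complementarity variable per constraint [4, Sec. IV-A]. For regular subdivisions, Theorem 2 therefore lowers the count in [4, Lem. 5] from $2nn_r$ to $(n+1)n_r$.

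For other partitions, the $\varphi_i$ may have many affine pieces. These need not be listed if further variables are allowed. We use Hoffman's bound [15]: for a non-empty polyhedron $\{p\mid Cp\le e\}$, the distance from any point $p$ to the polyhedron is at most a fixed multiple of $\|\max\{Cp-e,0\}\|$.

**Corollary 1** (Compact models without regularity). *Let $f$ be as in (4), with $\Omega_i$ described by $c_i$ inequalities. Then $f$ is a linear image of the unique solution to a strictly convex PQP with $n+1+n_r$ variables and $(n+2)n_r+\sum_ic_i$ constraints.*

*Proof.* Write $\Omega_i=\{p\mid C_ip\le e_i\}$ and $v^{[i]}(p):=\|\max\{C_ip-e_i,0\}\|$. By Hoffman's bound, we can scale $(C_i,e_i)$ so that $d_i\le v^{[i]}$. Since $v^{[j]}$ vanishes on $\Omega_j$, the functions $\varphi_i:=\sum_{k\ne i}v^{[k]}$ satisfy (6). Define $b_i$ and $\hat f$ from them as in the proof of Theorem 2, and put $g_i:=(f_i,0)$. Consider

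$$\begin{aligned}\min_{z,y}\quad&\tfrac12\|z-g_1(p)\|_2^2+\tfrac12\|y\|_2^2\\ \text{s.t.}\quad&y^{[i]}\ge0,\qquad y^{[i]}\mathbf 1\ge C_ip-e_i,\qquad z\ge g_i(p)+K\sum_{k\ne i}y^{[k]}\mathbf 1,\qquad i=1,\dots,n_r.\end{aligned}$$

This problem has the stated size, and $(\hat f(p),v(p))$ is feasible. Every feasible point satisfies $y\ge v(p)\ge0$, hence also (8), and hence $z\ge\hat f(p)\ge g_1(p)$. Thus $(\hat f(p),v(p))$ is the unique minimizer, and applying $[\,T\ \ 0\,]$ gives $f(p)$. $\square$

According to [4, Lem. 5], the standard conversion of [16] uses $(6n+1)n_r+\sum_ic_i+2$ complementarity variables. Corollary 1 gives a smaller LC model whether or not the partition is regular.

## V. CONCLUSION AND OUTLOOK

The inverse PQP theorem for continuous PWA functions follows from the Lipschitz estimate (7) and the partition inequality (6). The offsets $\varphi_i$ depend only on the partition, so one choice serves every function defined over it.

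For non-regular partitions we have given no useful bound on the number of constraints when only $n+1$ variables are allowed. Finding offsets that satisfy (6) with few affine pieces would provide one.

## REFERENCES

[1] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, 38(1):3–20, 2002.

[2] M. Baes, M. Diehl, and I. Necoara, "Every continuous nonlinear control system can be obtained by parametric convex programming," *IEEE Trans. on Automatic Control*, 53(8):1963–1967, 2008.

[3] A. B. Hempel, P. J. Goulart, and J. Lygeros, "Every continuous piecewise affine function can be obtained by solving a parametric linear program," in *Proc. of the European Control Conf.*, 2013:2657–2662.

[4] A. B. Hempel, P. J. Goulart, and J. Lygeros, "Inverse parametric optimization with an application to hybrid system control," *IEEE Trans. on Automatic Control*, 60(4):1064–1069, 2015.

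[5] D. Melzer, "On the expressibility of piecewise-linear continuous functions as the difference of two piecewise-linear convex functions," *Mathematical Programming Study*, 29:118–134, 1986.

[6] A. Kripfganz and R. Schulze, "Piecewise affine functions as a difference of two convex functions," *Optimization*, 18(1):23–29, 1987.

[7] S. Ovchinnikov, "Discrete piecewise linear functions," arXiv:0807.3364, 2008.

[8] M.-C. Brandenburg, M. Grillo, and C. Hertrich, "Decomposition polyhedra of piecewise linear functions," arXiv:2410.04907, 2024.

[9] N. A. Nguyen, S. Olaru, P. Rodriguez-Ayerbe, M. Hovd, and I. Necoara, "Inverse parametric convex programming problems via convex liftings," in *Proc. of the 19th IFAC World Congress*, 2014.

[10] N. A. Nguyen, S. Olaru, P. Rodriguez-Ayerbe, M. Hovd, and I. Necoara, "Constructive solution of inverse parametric linear/quadratic programming problems," *Journal of Optimization Theory and Applications*, 172(2):623–648, 2017.

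[11] M. Nouiehed, J.-S. Pang, and M. Razaviyayn, "On the pervasiveness of difference-convexity in optimization and statistics," *Mathematical Programming*, 174:195–222, 2019. Numbering as in arXiv:1704.03535.

[12] M. Jin, V. Khattar, H. Kaushik, B. Sel, and R. Jia, "On solution functions of optimization: universal approximation and covering number bounds," arXiv:2212.01314, 2022.

[13] J. A. De Loera, J. Rambau, and F. Santos, *Triangulations: Structures for Algorithms and Applications*. Springer, 2010.

[14] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[15] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, 49(4):263–265, 1952.

[16] W. P. M. H. Heemels, B. De Schutter, and A. Bemporad, "Equivalence of hybrid dynamical models," *Automatica*, 37(7):1085–1091, 2001.
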